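# Sharp Rounding Guarantees for Hinge-Loss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinge-loss Markov random fields (HL-MRFs) are often used to make discrete predictions. The theorem that justifies this use, due to Bach, Broecheler, Huang, and Getoor, covers linear potentials defined by Boolean clauses. For those potentials, the HL-MRF objective equals the local consistency relaxation and can be rounded with ratio $3/4$. We determine exactly which hinge-loss potentials satisfy this equivalence, and we prove rounding guarantees for all of them, including those that do not. For squared clauses, a MAP state can still be rounded to $3/4$ of the discrete optimum, although the integrality ratio is only $2/3$. For linear potentials with arbitrary coefficients, we find an optimal rounding function, whose ratio is $0.7302\ldots$. For arbitrary potentials over variables with $q$ states, the integrality ratio is exactly $q/(2q-1)$. For potentials that count up to $k$ true literals, we find the exact integrality ratio for every $k$ and $q$. In the Boolean case it is $3/4, 13/16, 27/32,\dots$, and the first term recovers the original result.

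**Keywords:** MAP inference, local consistency relaxation, randomized rounding, integrality gaps

## 1. Introduction

A convex relaxation of a discrete model is most useful when its solutions can be turned into provably good assignments. Bach et al. (2017, Theorem 2) established this for Markov random fields (MRFs) built from nonnegatively weighted Boolean clauses. They showed that the first-order local consistency relaxation (LCR) of such a model is the MAX SAT relaxation of Goemans and Williamson (1994), so it can be rounded with ratio $3/4$. They then defined HL-MRFs by admitting arbitrary coefficients and squared hinges. Their theorem covers neither extension, and they asked whether HL-MRF MAP states approximate discrete inference outside the case that it does cover.

In this paper, we answer that question for models whose only hard constraints are those that encode categorical variables. We first show that the equivalence holds precisely for affine potentials and for *counting potentials*, which reward true literals up to an integer threshold. We then prove the following guarantees, where

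$$\rho(N,k)=1-\binom Nk\Big(\frac kN\Big)^{k}\Big(1-\frac kN\Big)^{N-k+1}.$$

| Potentials | States | Guarantee | Sharpness |
|---|---|---|---|
| Squared clauses | 2 | $3/4$ | Optimal for rounding that sees only the MAP state |
| Linear, any coefficients | 2 | $0.7302\ldots$ | Optimal among rounding functions |
| Linear or squared, any coefficients | $q$ | $q/(2q-1)$ | Exact integrality ratio |
| Counting, thresholds $\ge k$ | $q$ | $\rho(qk,k)$ | Exact integrality ratio |
| Linear, coefficients $\le 1/k$ | $q$ | $\rho(qk+1,k)$ | Integrality ratio at most $\rho(qk,k)$ |

The first guarantee is relative to the discrete optimum. The others hold relative to the relaxed objective at every feasible point. Each rounding procedure makes one pass over the variables, so it can follow any existing inference algorithm.

Section 2 defines the models and characterizes the equivalence. Section 3 states the rounding guarantees, and Section 4 compares them with earlier work. The proofs are in the appendices.

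## 2. Two Relaxations of Discrete Hinge-Loss Models

We first put hinge-loss potentials in a form that makes approximation ratios meaningful, and then compare their two relaxations.

### 2.1 Definition

Let each variable $x_i$ have at most $q$ states, where $q\ge2$. A *literal* is an indicator $z=\mathbf 1[x_i\in S]$, where $S$ is a nonempty proper subset of the states of $x_i$. Given a distribution $\mu_i$ for each variable, the *soft value* of this literal is $y=\mu_i(S)$. We write $s_+=\max\{s,0\}$.

**Definition 1.** A **hinge-loss potential** is a function $\phi=f(a\cdot z)$, where $z$ is a nonempty vector of literals on distinct variables and every $a_l\in(0,1]$. It is **linear** if $f(s)=\min\{s,1\}$ and **squared** if $f(s)=1-(1-s)_+^2$. It is a **clause** if all $a_l=1$. It is a **counting potential with threshold $k$** if it is linear and all $a_l=1/k$ for an integer $k$.

This form captures every HL-MRF potential on Boolean states. Complementing variables writes the linear function inside a hinge as $c_0-c\cdot z$ with $c\ge0$. The hinge vanishes if $c_0\le0$. Otherwise, set $a_l=\min\{c_l/c_0,1\}$. The hinge, or its square, is then a positive multiple of $1-\phi$ on all discrete states. We always assume that coefficients have been truncated in this way before the model is relaxed.

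A model has score $W(x)=\sum_j w_j\phi_j(x)$ with all $w_j\ge0$, and $\mathrm{OPT}=\max_xW(x)$. Let $\hat\phi_j(\mu)$ be the largest expectation of $\phi_j$ under a joint distribution with marginals $\mu$. The two relaxed objectives are

$$\mathrm{LCR}(\mu)=\sum_jw_j\hat\phi_j(\mu),\qquad \mathrm{HL}(\mu)=\sum_jw_jf_j(a_j\cdot y).$$

The first is the LCR objective after optimizing out the factor pseudomarginals. The maximizers of the second are the MAP states of the HL-MRF. Both equal $W$ at integral points, and $\mathrm{LCR}\le\mathrm{HL}$ by Jensen's inequality. The *integrality ratio* of a relaxation on a class of models is the infimum of $\mathrm{OPT}$ divided by the relaxed optimum.

### 2.2 Equivalence

Bach et al. proved that the two objectives agree for linear Boolean clauses. The next theorem gives the full extent of this agreement.

**Theorem 2.** *A hinge-loss potential satisfies $\hat\phi(\mu)=f(a\cdot y)$ for all $\mu$ if and only if it is a counting potential or is linear with $\sum_la_l\le1$. Any other hinge-loss potential, together with suitable linear unit clauses, forms a model with $\max\mathrm{LCR}<\max\mathrm{HL}$.*

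The proof is in Appendix A. Sufficiency is a standard fact about concave closures (see Section 4). Necessity shows that guarantees for the remaining HL-MRFs cannot come from an equivalence with LCR.

## 3. Rounding MAP States

We now analyze rounding directly. In Sections 3.1 and 3.2 the variables are Boolean, and $y_i$ is the soft value of $x_i$.

### 3.1 Squared Logical Rules

Squaring a clause leaves the discrete model unchanged but weakens its relaxation. The squared unit clauses $x$ and $\neg x$ have $\mathrm{OPT}=1$ and relaxed optimum $3/2$. A comparison with the relaxed value therefore cannot prove a ratio above $2/3$. The MAP state nevertheless contains enough information to reach $3/4$.

Define odd functions $m$ and $\nu$ on $[-\frac12,\frac12]$ by

$$m(\epsilon)=\begin{cases}2\epsilon^2,&0\le\epsilon\le\frac14,\\ \min\{\epsilon-\frac18,\frac14\},&\frac14\le\epsilon\le\frac12,\end{cases}\qquad \nu(\epsilon)=\min\{6\epsilon,1\}\quad(\epsilon\ge0).$$

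Draw one number $\xi$, shared by all variables, equal to $\frac1{16}$ with probability $\frac89$ and to $-\frac12$ with probability $\frac19$. Given $\xi$, set each $x_i$ to true independently with probability

$$\tfrac12+m(y_i-\tfrac12)+\xi\,\nu(y_i-\tfrac12).\tag{1}$$

**Theorem 3.** *Suppose that all potentials are squared Boolean clauses. Rounding any MAP state by (1) gives $\mathbb E\,W\ge\frac34\,\mathrm{OPT}$. No procedure that sees only the MAP state guarantees a larger ratio.*

The proof, in Appendix B, uses the optimality condition of the MAP state. Clauses that an optimal assignment violates compensate for losses on the clauses that it satisfies.

### 3.2 Linear Arithmetic Rules

A *rounding function* $g:[0,1]\to[0,1]$ sets each $x_i$ to true independently with probability $g(y_i)$. Let $\tau=0.839286\ldots$ be the positive root of $\tau^3+2\tau^2=2$, and put

$$b=7\tau^2-4,\qquad \sigma=\frac1{\tau^2+\tau^3},\qquad \alpha^\star=1-\frac{\tau^4}{1+\tau}=0.7302\ldots,$$

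$$g^\star(y)=\operatorname{median}\big\{by,\ \tfrac12+\sigma b(y-\tfrac12),\ 1-b+by\big\}.$$

**Theorem 4.** *Consider Boolean models with linear hinge-loss potentials.*

*(a) Rounding any $\mu$ with $g^\star$ gives $\mathbb E\,W\ge\alpha^\star\,\mathrm{HL}(\mu)$.*

*(b) No rounding function guarantees more than $\alpha^\star\,\mathrm{OPT}$, even when applied to a MAP state.*

*(c) The integrality ratio of $\mathrm{HL}$ is at most $47/64=0.734375$.*

We prove this in Appendix C. By part (c), the ratio $3/4$ does not survive arbitrary coefficients, and no algorithm can improve the constant in part (a) by as much as $0.005$.

### 3.3 Arbitrary Potentials

For variables with more states we use *$\beta$-rounding*, where $0\le\beta\le1/q$. Each $x_i$ is drawn independently, from the uniform distribution with probability $q\beta$ and from $\mu_i$ otherwise. A literal with soft value $y$ is then true with probability at least $(1-q\beta)y+\beta$. The case $q=2$, $\beta=1/4$ is due to Goemans and Williamson (1994).

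**Theorem 5.** *Consider all models with linear and squared hinge-loss potentials.*

*(a) With $\beta=1/(q(2q-1))$, rounding any $\mu$ gives $\mathbb E\,W\ge\frac q{2q-1}\mathrm{HL}(\mu)$. The integrality ratio of $\mathrm{HL}$ is exactly $\frac q{2q-1}$.*

*(b) The integrality ratio of $\mathrm{LCR}$ is exactly $1-(1-1/q)^q$.*

The proof is in Appendix D. Part (b) combines known arguments for submodular functions and is included for comparison. For Boolean models, the compact objective has ratio $2/3$. LCR has ratio $3/4$, but its standard formulation is exponential in the number of literals per potential.

### 3.4 Counting Potentials and Small Coefficients

The guarantees improve when several literals are needed to satisfy a potential. For integers $k\ge1$ and $N\ge2k$, let

$$\beta(N,k)=\frac{k\,(1-\rho(N,k))}{\Pr[\mathrm{Bin}(N-1,k/N)<k]}\Bigg(\sum_{j=N-k}^{N-1}\frac1j-\ln\frac N{N-k}\Bigg).$$

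**Theorem 6.** *Let $k\ge1$ and $q\ge2$ be integers.*

*(a) If all potentials are counting potentials with thresholds at least $k$, then $\mathrm{LCR}=\mathrm{HL}$, and $\beta(qk,k)$-rounding of any $\mu$ gives $\mathbb E\,W\ge\rho(qk,k)\,\mathrm{LCR}(\mu)$. The integrality ratio is exactly $\rho(qk,k)$.*

*(b) If all potentials are linear with coefficients at most $1/k$, then $\beta(qk+1,k)$-rounding of any $\mu$ gives $\mathbb E\,W\ge\rho(qk+1,k)\,\mathrm{HL}(\mu)$.*

The case $k=1$, $q=2$ of part (a) is the theorem of Bach et al. together with its rounding guarantee. The proof, in Appendix E, treats the number of literals as a continuous parameter. We choose $\beta$ to make $N$ a stationary point of the loss, and show that this point is the global maximum.

## 4. Related Work

Our results connect to work on both satisfiability and submodular maximization.

### 4.1 MAX SAT

Goemans and Williamson (1994) introduced the use of rounding functions for the MAX SAT relaxation, including affine and three-piece linear ones. Theorem 4 optimizes their method for arbitrary coefficients. For Boolean clauses, no polynomial-size linear relaxation beats $3/4$ (Chan et al., 2013), while semidefinite programming reaches $5/6$ (Deng, 2026). We do not improve the latter ratio. Theorems 3–5 concern what can be recovered from the relaxations that HL-MRF and LCR inference solve. We know of no earlier rounding guarantee for MAP states of squared HL-MRFs.

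### 4.2 Submodular Maximization

Hinge-loss potentials are monotone submodular functions of their literals, and $\hat\phi$ is the concave closure studied by Calinescu et al. (2007). Its form for concave functions of a count is standard; see, for example, Du (2026, Lemma 7.2). Feldman et al. (2011) obtain the ratio $1-(1-1/q)^q$, up to lower-order terms, with a continuous greedy algorithm. Buchbinder et al. (2012) obtain $3/4$ combinatorially for $q=2$. Our proof of Theorem 5(b) is the Poisson clock argument of Calinescu et al. with the stopping time of Feldman et al.

Linear hinges also appear in budgeted allocation. There, independent rounding gives $1-1/e$ (Andelman and Mansour, 2004), and the integrality ratio is $3/4$ (Srinivasan, 2008; Chakrabarty and Goel, 2010). In that problem each literal occurs in only one potential. Theorem 4(c) shows that the ratio $3/4$ fails when literals are shared.

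### 4.3 Multi-Coverage

The work closest to Theorem 6 is that of Barman et al. (2019, 2020). Using convex order, they obtain the ratio $1-k^ke^{-k}/k!$ for counting objectives under matroid constraints. Filmus et al. (2024) mix a linear programming solution with the uniform one for ordinary coverage under a cardinality constraint. The case $k=1$ of our Lemma 11 follows their log-concavity argument.

For every $k\ge2$ and every $q$, the ratio $\rho(qk,k)$ strictly exceeds both $1-k^ke^{-k}/k!=\lim_{N\to\infty}\rho(N,k)$ and $1-(1-1/q)^q=\rho(q,1)$, by Lemmas 10(i) and 12. These two are the best earlier guarantees that we know for the problem, by any algorithm. The table gives examples, truncated to four places.

| $k$ | $q$ | Best earlier ratio | Theorem 6(a) | Theorem 6(b) |
|---|---|---|---|---|
| 2 | 2 | 0.7500 | 0.8125 | 0.7926 |
| 3 | 2 | 0.7759 | 0.8437 | 0.8321 |
| 2 | 3 | 0.7293 | 0.7805 | 0.7723 |

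## 5. Conclusion

The equivalence between HL-MRF inference and local consistency relaxation extends only to affine and counting potentials, but rounding guarantees extend to all hinge-loss potentials. In particular, a user of logical rules can square all the potentials and keep the ratio $3/4$.

Several questions remain. We have located the integrality ratio for linear Boolean potentials only within $[0.7302,0.7344]$. We do not know whether Theorem 3 extends to arbitrary coefficients. General hard constraints are also outside our analysis.

## Appendix A. Proof of Theorem 2

The value $\hat\phi(\mu)$ depends only on the soft values $y$. Indeed, any distribution of $z$ with mean $y$ extends to one with marginals $\mu$, by drawing each variable from $\mu_i$ conditioned on the value of its literal.

*Sufficiency.* A linear potential with $\sum_la_l\le1$ is affine, so equality holds. For a counting potential, lay half-open intervals of lengths $y_l$ end to end. Draw $U$ uniformly from $[0,1)$, and set $z_l=1$ when the $l$th interval meets $U+\mathbb Z$. Then $\mathbb Ez=y$, and $\sum_lz_l$ is the floor or ceiling of $\sum_ly_l$. Since $s\mapsto f(s/k)$ is affine between consecutive integers, equality follows.

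*Necessity.* A squared potential fails at $y=(\frac12,0,\dots,0)$ by strict concavity. Suppose that a linear potential with $\sum_la_l>1$ satisfies the equality. Order its literals arbitrarily, and raise their soft values from $0$ to $1$ in that order until $a\cdot y=1$. If a coordinate is left fractional, then $a\cdot z<1$ with positive probability, so $\hat\phi<1$. Hence every ordering has a prefix whose coefficients sum to exactly $1$.

Suppose $a_i<a_j$. Put $i$ first and $j$ last, and let $P$ be this prefix, which contains $i$ but not $j$. An ordering that starts with $P\setminus\{i\}$ and continues with $j$ skips the sum $1$. This is a contradiction, so all coefficients equal $1/k$ for an integer $k$.

*Separation.* Suppose $\hat\phi(\mu)<f(a\cdot y)$. Linear programming duality gives an affine function $c_0+c\cdot z\ge\phi$ with $c_0+c\cdot y=\hat\phi(\mu)$. Up to a constant, $-c_lz_l$ is a unit clause of weight $|c_l|$ on $z_l$ or its complement. For the score $\phi-c\cdot z$, we have $\max\mathrm{LCR}\le c_0<\mathrm{HL}(\mu)$. ∎

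## Appendix B. Proof of Theorem 3

We bound the failure probability of each clause in terms of its distance to satisfaction, and then apply the optimality condition.

Note that $\mathbb E\xi=0$ and $\mathbb E\xi^2=\frac1{32}$. The function $m$ is nondecreasing and $1$-Lipschitz, and $m(\epsilon)\le2\epsilon^2\le\epsilon$ on $[0,\frac12]$. Given $\xi$, a literal with soft value $y=\frac12-\epsilon$ is false with probability

$$h(y)=\tfrac12+m(\epsilon)+\xi\nu(\epsilon)\in[0,1].$$

Write $h_+$ and $h_-$ for this function when $\xi=\frac1{16}$ and $\xi=-\frac12$, respectively.

**Lemma 7.** *For all $y$, $h_+(y)\le e^{-4y/3}$. For $y\le\frac12$, $h_+(y)\le\frac12e^{2/3}e^{-4y/3}$ and $h_-(y)\le\frac12$. For $y\le\frac25$, $h_-(y)\le\frac14$.*

*Proof.* Let $y=\frac12-\epsilon$ with $\epsilon\ge0$. We claim that $m+\frac\nu{16}\le\frac23\epsilon+\frac49\epsilon^2$.

- On $[0,\frac16]$, this reduces to $\epsilon\le\frac3{16}$.
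- On $[\frac16,\frac14]$, it reads $\frac{14}9\epsilon^2-\frac23\epsilon+\frac1{16}\le0$, which holds at both endpoints and hence between them.
- On $[\frac14,\frac12]$, it follows from $m\le\epsilon-\frac18$ and $(\frac23\epsilon-\frac14)^2\ge0$.

Thus $h_+\le\frac12e^{4\epsilon/3}=\frac12e^{2/3}e^{-4y/3}\le e^{-4y/3}$. Also, $h_-=\frac12-3\epsilon+2\epsilon^2$ for $\epsilon\le\frac16$, and $h_-=m\le\frac14$ afterwards. This gives both bounds on $h_-$.

Now let $y=\frac12+\epsilon$ with $\epsilon\ge0$. If $\epsilon\ge\frac38$, then $h_+=\frac3{16}<e^{-4/3}$. Otherwise, since $e^{-4y/3}\ge0.513-0.685\epsilon$, it suffices to show that $m+\frac\nu{16}\ge0.685\epsilon-0.013$. On $[0,\frac16]$ this reads $2\epsilon^2-0.31\epsilon+0.013\ge0$, and the discriminant is negative. On $[\frac16,\frac38]$ it follows from $m\ge\epsilon-\frac18$ and $\nu=1$. ∎

**Lemma 8.** *Let the soft values of a clause sum to $Y$, and let $d=(1-Y)_+$. Its failure probability $L$ satisfies*

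$$L\le\tfrac14+2d^2\qquad\text{and}\qquad L\le\tfrac12+2(d-\tfrac12)^2.$$

*Proof.* Call a literal *low* if its soft value is below $\frac12$, and *high* otherwise. If at least two literals are low, Lemma 7 gives

$$L\le\tfrac29e^{4d/3}+\tfrac19B,\qquad B=\prod_lh_-(y_l)\le\tfrac14.\tag2$$

*First inequality.* For a unit clause,

$$L=\tfrac12+m(d-\tfrac12)\le\tfrac14+(d-\tfrac18)_+\le\tfrac14+2d^2.$$

A high literal with soft value $\frac12+\epsilon$ has $\mathbb Eh^2=\frac14-m(1-m)+\frac{\nu^2}{32}\le\frac14$, because $m(1-m)\ge\frac32\min\{\epsilon,\frac16\}^2\ge\frac{\nu^2}{32}$. By the Cauchy–Schwarz inequality, any clause with two high literals has $L\le\frac14$. Three cases remain. We abbreviate $m_i=m(\epsilon_i)$ and $\nu_i=\nu(\epsilon_i)$.

1. *Exactly two literals, both low,* with soft values $\frac12-\epsilon_1$ and $\frac12-\epsilon_2$. Here $d=\epsilon_1+\epsilon_2$, and
$$L-\tfrac14=\tfrac{m_1+m_2}2+m_1m_2+\tfrac{\nu_1\nu_2}{32}\le\epsilon_1^2+\epsilon_2^2+\tfrac{17}8\epsilon_1\epsilon_2\le2d^2.$$

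2. *Exactly two literals, one low and one high,* with soft values $\frac12-\epsilon_1$ and $\frac12+\epsilon_2$. Here
$$L-\tfrac14=\tfrac{m_1-m_2}2-m_1m_2-\tfrac{\nu_1\nu_2}{32}.$$
This is nonpositive if $\epsilon_1\le\epsilon_2$. Otherwise $\epsilon_1=\epsilon_2+d$. If $\epsilon_2\ge\frac16$, the expression is at most $\frac d2-\frac1{32}\le2d^2$. If $\epsilon_2<\frac16$, then $\frac{\nu_1\nu_2}{32}\ge\epsilon_2^2$, and the expression is at most $\epsilon_1^2-2\epsilon_2^2\le2d^2$.

3. *At least three literals, at most one of them high.* Now (2) applies. If all soft values exceed $\frac25$, then $d=0$ and $L\le\frac29+\frac1{36}=\frac14$. Otherwise $B\le\frac18$. Using $e^s\le1+s+\frac56s^2$ on $[0,\frac43]$, we get
$$L\le\tfrac{17}{72}+\tfrac8{27}d+\tfrac13d^2\le\tfrac14+2d^2,$$
because $(\frac8{27})^2<4\cdot\frac53\cdot\frac1{72}$.

*Second inequality.* If some literal is high, then $L\le\frac12$. For a low unit clause, the claim is $m(\epsilon)\le2\epsilon^2$. So suppose that there are at least two literals, all low. If one has soft value at least $\frac25$, then $L\le0.52\cdot\frac{13}{16}<\frac12$, since $h\le\frac{13}{16}$ for every low literal.

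Otherwise $B\le\frac1{16}$. With $u=d-\frac12$, inequality (2) gives $L\le0.433e^{4u/3}+0.007$. This is below $\frac12$ if $u\le0$. For $0\le u\le\frac12$, we use $e^s\le1+s+0.64s^2$ on $[0,\frac23]$ to get

$$L\le0.44+0.58u+0.5u^2\le\tfrac12+2u^2,$$

because $0.58^2<4\cdot1.5\cdot0.06$. ∎

**Proof of Theorem 3.** Let $\ell_j(y)$ be one minus the sum of the soft values in clause $j$, and let $d_j=\ell_j(y)_+$. A MAP state $y$ minimizes the differentiable convex function $\sum_jw_jd_j^2$. Let $x^\star$ be an optimal assignment, and let $v_j\in\{0,1\}$ indicate that it violates clause $j$. The directional derivative from $y$ toward $x^\star$ is nonnegative, and $\ell_j(x^\star)\le v_j$. Hence

$$0\le\sum_j2w_jd_j\big(\ell_j(x^\star)-\ell_j(y)\big)\le\sum_j2w_jd_j(v_j-d_j).$$

The two inequalities of Lemma 8, used for $v_j=0$ and $v_j=1$ respectively, give

$$1-L_j\ge\tfrac34(1-v_j)+2d_j(v_j-d_j).$$

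Multiplying by $w_j$ and summing proves $\mathbb E\,W\ge\frac34\mathrm{OPT}$.

For optimality, consider the four models that each consist of one clause containing both $x_1$ and $x_2$. The point $(\frac12,\frac12)$ is a MAP state of all four. Any distribution over assignments violates one of the four clauses with probability at least $\frac14$. ∎

## Appendix C. Proof of Theorem 4

We first reduce arbitrary coefficients to a single fractional one. The reduction applies to both linear and squared potentials.

**Lemma 9.** *Let $g:[0,1]\to[0,1]$ be nondecreasing, let $h=1-g$, and suppose that the literals are independently true with probabilities at least $g(y_l)$. Then $\mathbb Ef(a\cdot z)\ge\alpha f(a\cdot y)$, provided that*

$$H\cdot\big(1-g(u)f(a_0)\big)\le1-\alpha f(t+a_0u)\tag3$$

*for all $n\ge0$ and $a_0,u,y_1,\dots,y_n\in[0,1]$ with $t+a_0u\le1$, where $H=\prod_{l=1}^nh(y_l)$ and $t=\sum_{l=1}^ny_l$.*

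*Proof.* By monotonicity, we may scale $y$ down until $a\cdot y\le1$, and take the probabilities to equal $g(y_l)$. The function $a'\mapsto\mathbb Ef(a'\cdot z)$ is concave. Its minimum over $\{0\le a'\le1:a'\cdot y=a\cdot y\}$ is therefore attained at a vertex. At a vertex, all coordinates except possibly one, $a_0$, are $0$ or $1$. The left side of (3) is then exactly $1-\mathbb Ef(a'\cdot z)$. ∎

**Proof of part (a).** Let $c=3\tau^2-1$ and $\eta=1-\alpha^\star=\sigma\tau^6$. Numerically,

$$b=0.93081\ldots,\quad c=1.11320\ldots,\quad\sigma=0.77184\ldots,\quad\eta=0.26976\ldots.$$

The equation for $\tau$ gives $\sigma(c-\frac b2)=\frac12$ and $c+1-b=2\tau^3$.

Since $g^\star(1-y)=1-g^\star(y)$, every literal with soft value $y$ is true with probability $g^\star(y)$. From the definition of $g^\star$,

$$g^\star(y)\ge by,\qquad h(y)\le\max\{b-by,\ \sigma(c-by)\}.$$

Suppose that the first term attains this maximum for $i$ of the factors of $H$, and the second for the other $j$ factors. The inequality of arithmetic and geometric means gives

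$$H\cdot(1-b+bt)\le M_{ij}:=\sigma^j\Big(\frac{ib+jc+1-b}{i+j+1}\Big)^{i+j+1}.$$

We have $M_{01}=M_{11}=\sigma\tau^6=\eta$. Also $M_{00}<0.07$, $M_{10}=\frac14$, and $M_{20},M_{02}<0.267$. For $i+j\ge3$, applying $s\le\frac34e^{4s/3-1}$ to the fraction gives

$$M_{ij}\le0.303\cdot0.955^i\cdot0.94^j<0.264.$$

Hence, in all cases,

$$H\cdot(1-b+bt)\le\eta.\tag4$$

With $v=a_0u$, condition (3) follows from $H\cdot(1-bv)\le1-\alpha^\star(t+v)$ for $0\le v\le1-t$. Both sides are affine in $v$, and the endpoint $v=1-t$ is (4).

At $v=0$ we need $H\le1-\alpha^\star t$. For $t\le\frac12$, use $H\le e^{-bt}$. For $t\ge\frac12$, use $H\le\eta/(1-b+bt)$. Both bounds are convex in $t$, and they meet the line $1-\alpha^\star t$ at $t=0$ and $t=1$, respectively. At $t=\frac12$ both are below $0.63<1-\alpha^\star/2$. ∎

**Proof of part (b).** Given any $g$, let $b'=\inf_{1/2\le u\le1}g(u)/u\le1$. Give a variable $x_0$ a soft value $u$ for which $g(u)/u$ approaches $b'$. For $0<v\le\frac12$, the term $(v/u)x_0$ has coefficient at most $1$, relaxed value $v$, and expectation approaching $b'v$. Each potential below has $\mathrm{OPT}=1$ and relaxed value $1$, so the stated soft values form a MAP state. Its *loss* is $1-\mathbb E\phi$.

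Suppose $b'<0.9$. Take a variable with soft value $\frac12$, and let $z$ be a literal on it that is false with probability at least $\frac12$. The limiting loss of $f(z+x_0/(2u))$ is at least $\frac12(1-\frac{b'}2)>0.275>\eta$.

Suppose $b'\ge0.9$. Set $y_1=\tau^2/b'$ and $y_2=(2\tau^2-1)/b'$. Then $y_1\in[\frac12,1]$, so $g(y_1)\ge\tau^2$. Both $y_2$ and $y_1-y_2$ lie in $(0,\frac12]$. The potentials

$$f\Big((1-x_1)+x_2+\frac{y_1-y_2}u\,x_0\Big)\qquad\text{and}\qquad f\Big((1-x_2)+\frac{y_2}u\,x_0\Big)$$

have limiting losses at least $\tau^4(1-g(y_2))$ and $(2-2\tau^2)g(y_2)=\tau^3g(y_2)$. The larger of these is at least $\tau^4/(1+\tau)=\eta$. ∎

**Proof of part (c).** Take variables $x_0,\dots,x_n$. Spread total weight $\frac38$ uniformly over the potentials $f((1-x_i)+(1-x_j)+\frac12x_l)$ with distinct $i,j,l\ge1$. Spread total weight $\frac58$ uniformly over the potentials $f(z+\frac34x_l)$ with $z\in\{x_0,1-x_0\}$ and $l\ge1$.

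The soft values $y_0=\frac12$ and $y_1=\dots=y_n=\frac23$ give $\mathrm{HL}=1$. If an assignment makes a fraction $p$ of $x_1,\dots,x_n$ true, then up to a uniform $O(1/n)$ error,

$$1-W=\tfrac38p^2\big(1-\tfrac p2\big)+\tfrac5{16}\big(1-\tfrac{3p}4\big)=\tfrac{17}{64}+\tfrac3{64}(1-p)(1-2p)^2\ge\tfrac{17}{64}.$$

Letting $n\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

**Proof of part (a).** Let $\alpha=q/(2q-1)\in(\frac12,\frac23]$. We verify (3) for

$$g(y)=(1-q\beta)y+\beta=\alpha(2y-y^2)+\alpha(y-1/q)^2.$$

Define $U(y)=1-\alpha(2y-y^2)$ and $J(y)=(1-1/q)e^{-2\alpha(y-1/q)}$. On $[0,1]$,

$$h(y)\le J(y)\le\min\{e^{-2\alpha y},\,U(y)\}.\tag5$$

Indeed, $h$ is the tangent to the convex function $J$ at $1/q$. The bound $J\le e^{-2\alpha y}$ is equivalent to $\ln\frac q{q-1}\ge\frac2{2q-1}$, which holds by convexity of $1/s$. Finally, $U(y)e^{2\alpha y}$ has derivative $2\alpha^2y(y-1/q)e^{2\alpha y}$. It is therefore smallest at $1/q$, where $U=J$.

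*Squared potentials.* If $n=0$, condition (3) follows from $g(u)(2-a_0)\ge\alpha u(2-a_0u)$. This inequality is affine in $a_0$. It holds at $a_0=0$ and $a_0=1$ because $g(u)\ge\alpha(2u-u^2)\ge\alpha u$.

If $n\ge1$, then (5) gives $H\le J(t)$. Put $c=2\alpha u\le\frac43$. The function

$$\psi(a)=e^{-ca}-1+(1-e^{-c})(2a-a^2)$$

vanishes at $0$ and $1$. Its derivative is concave, and $\psi'(0)=2(1-e^{-c})-c\ge0$ for $0\le c\le\frac43$. Thus $\psi$ first rises and then falls, so it is nonnegative on $[0,1]$. Since $g(u)\ge1-e^{-c}$, we get $1-g(u)f(a_0)\le e^{-ca_0}$. The left side of (3) is therefore at most $J(t+a_0u)\le U(t+a_0u)$, as required.

*Linear potentials.* We have $g(u)\ge g(1)u\ge\frac56u$. It suffices to show that

$$e^{-2\alpha t}(1-\tfrac56v)\le1-\alpha(t+v)$$

at $v=0$ and $v=1-t$. The first case holds because $e^{-2s}\le1-s$ on $[0,\frac23]$. In the second, the left side is $e^{-2\alpha t}(1+5t)/6$. For $q=2$ its maximum is $\frac58e^{-11/15}<\frac13=1-\alpha$. For $q\ge3$ it is at most $\frac56e^{-4/5}<\frac25\le1-\alpha$.

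*Tightness.* Take one variable with $q$ states and one squared unit clause for each state. Then $\mathrm{OPT}=1$, while the uniform distribution has $\mathrm{HL}=2-1/q$. ∎

**Proof of part (b).** Let $T=-q\ln(1-1/q)$. By concavity, $\sum_s(1-e^{-T\mu_i(s)})\le q(1-e^{-T/q})=1$. We can therefore round the variables independently so that each state $s$ has probability at least $1-e^{-T\mu_i(s)}$. By subadditivity, a literal with soft value $y$ is then true with probability at least $1-e^{-Ty}$.

View $\phi$ as a monotone submodular function of the set of true literals. Let $R_t$ contain each literal independently with probability $1-e^{-ty_l}$. Let $S$ be an independent random set with marginals $y$ that attains $\hat\phi$. Then

$$\frac d{dt}\mathbb E\phi(R_t)=\mathbb E\sum_{l\in S}\big(\phi(R_t\cup\{l\})-\phi(R_t)\big)\ge\mathbb E\phi(R_t\cup S)-\mathbb E\phi(R_t)\ge\hat\phi-\mathbb E\phi(R_t).$$

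Hence $\mathbb E\phi(R_T)\ge(1-e^{-T})\hat\phi=(1-(1-1/q)^q)\hat\phi$. The model at the end of Appendix E, with $k=1$, attains this ratio. ∎

## Appendix E. Proof of Theorem 6

We begin by extending the binomial loss to a real number of trials. For real $n>k>0$, let $Z_{k,n}=nV$ with $V\sim\mathrm{Beta}(k,n-k)$, and let $Z_{k,k}=k$. These variables have mean $k$. Define

$$D_{k,n}(m)=\mathbb E(Z_{k,n}-m)_+,$$

which is convex and nonincreasing in $m$. For integers $n\ge k\ge1$ and $u\in[0,1]$,

$$\mathbb E\big(k-\mathrm{Bin}(n,u)\big)_+=D_{k,n}(nu).\tag6$$

Indeed, both sides vanish at $u=1$ and have derivative $-n\Pr[\mathrm{Bin}(n-1,u)<k]$. For $n>k$, this uses that $V$ is distributed as the $k$th smallest of $n-1$ independent uniform variables.

Fix the integer $k$ and omit it from subscripts. For $n>k$, write

$$p=k/n,\qquad\omega_n=1-p,\qquad\Delta_n=D_n(k),\qquad A_n=\Pr[Z_n>k].$$

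The derivative of $v^k(1-v)^{n-k}$ is $(k-nv)v^{k-1}(1-v)^{n-k-1}$, so

$$\Delta_n=\frac{\Gamma(n)}{\Gamma(k)\Gamma(n-k)}\,p^k(1-p)^{n-k}.\tag7$$

For integer $N$, it follows that $\Delta_N=k(1-\rho(N,k))$ and $\beta(N,k)=\Delta'_N/A_N$. Here the prime denotes differentiation in $n$.

**Lemma 10.** *The following hold for real $n>k$.*

*(i) The quantity $\theta_n=d\ln\Delta_n/d\ln\omega_n$ is nonincreasing, lies in $(0,1)$, and is at most $\frac12+\frac1{12}\big(\frac1{n-k}+\frac1n\big)$.*

*(ii) The ratio $(1-A_n)/\Delta_n$ is nonincreasing.*

*(iii) The probability $A_n$ lies between $\frac12$ and $p$.*

*Proof.* (i) We use the classical formula

$$\ln s-\frac{\Gamma'(s)}{\Gamma(s)}=\int_0^\infty\chi(t)e^{-st}\,dt,\qquad\chi(t)=\frac1{1-e^{-t}}-\frac1t=\frac12+\frac12\Big(\coth\frac t2-\frac2t\Big).$$

The function $\chi$ increases from $\frac12$ to $1$ and is at most $\frac12+\frac t{12}$. By (7),

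$$(\ln\Delta_n)'=\int_0^\infty\chi(t)\,e^{-nt}(e^{kt}-1)\,dt,\qquad(\ln\omega_n)'=\int_0^\infty e^{-nt}(e^{kt}-1)\,dt.$$

Thus $\theta_n$ is the mean of $\chi(t)$ under the density proportional to $e^{-nt}(e^{kt}-1)$. Its derivative is $-\mathrm{Cov}(\chi(t),t)\le0$. The mean of $t$ under this density is $\frac1{n-k}+\frac1n$.

(ii) The variable $\ln\frac V{1-V}-\ln\frac p{1-p}$ has density $\Delta_ne^{-\Lambda(t)}$, where

$$\Lambda(t)=n\ln\big(1+k(e^t-1)/n\big)-kt.$$

So $(1-A_n)/\Delta_n=\int_{-\infty}^0e^{-\Lambda(t)}dt$. For each $t$, $\Lambda(t)$ is nondecreasing in $n$.

(iii) Suppose $p\ge\frac12$. We claim that for $t\ge0$,

$$\Lambda(t)\le\Lambda(-t)\le\Lambda\Big(\frac{pt}{1-p}\Big).$$

The first inequality holds because $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(t)\le\Lambda''(-t)$. For the second, write $\Lambda(t)=n\ln\mathbb Ee^{tX}$, where $X$ is a centered Bernoulli$(p)$ variable. The variable $pX/(1-p)$ is supported on the endpoints of $[-p^2/(1-p),\,p]$. The variable $-X$ lies in this interval and has the same mean, so convexity gives the inequality.

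Integrating $e^{-\Lambda}$ now yields $A_n\ge1-A_n\ge\frac{1-p}pA_n$, that is, $\frac12\le A_n\le p$. This argument works for any positive beta parameters. Applying it to $1-V$ settles the case $p\le\frac12$. ∎

The next lemma is the main step. It shows that the stationary point at $N$ is a global maximum.

**Lemma 11.** *Let $N\ge2k$ and $\beta=\Delta_N'/A_N$. Then $0<\beta\le k/N$, and for every real $n\ge k$,*

$$D_n\big(k+\beta(n-N)\big)\le\Delta_N.$$

*Proof.* Write $\theta=\theta_N$ and $m=k+\beta(n-N)$. We have

$$\beta=\frac{\theta k\,\Delta_N}{N(N-k)A_N}.$$

Since $Z_N\le N$, we have $\Delta_N\le(N-k)A_N$. Hence $0<\beta\le k/N$, and $m>0$.

If $k=1$, then $\ln D_n(m)=n\ln\big(1-\beta-(1-\beta N)/n\big)$. The argument of the logarithm is positive for $n\ge1$. This function of $n$ is concave, being the perspective of a concave function. Its derivative vanishes at $N$ by the choice of $\beta$, which proves the claim.

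Let $k\ge2$, and put $r=\omega_n/\omega_N$ and $\delta=\Delta_n/\Delta_N$, with both equal to $0$ when $n=k$. By Lemma 10(i), $\ln\Delta_n$ is concave in $\ln\omega_n$. That lemma and the formula for $\beta$ give

$$\theta\le\frac9{16},\qquad\delta\le r^\theta,\qquad m-k=\Delta_N\,\frac{\theta n}{NA_N}\,(r-1).\tag8$$

*Case 1: $n\ge16k/9$.* In this range $p\le\frac9{16}$ and $\theta_n\le\frac35$. Lemma 10(ii) gives

$$\frac{d\ln(nA_n)}{d\ln\omega_n}\ge\frac{1-p}p-\theta_n\frac{1-A_n}{A_n}.$$

By Lemma 10(iii), the right side is at least $\frac25$ when $p\le\frac12$, and at least $\frac79-\frac35>\frac16$ otherwise. Therefore $\lambda=nA_n/(NA_N)$ satisfies $\lambda\ge r^{1/6}$ if $r\ge1$, and $\lambda\le r^{1/6}$ if $r\le1$.

Since $n-k\ge1$, the density of $Z_n$ is log-concave. Upper and lower tail integrals of a log-concave function are log-concave (Bagnoli and Bergstrom, 2005), so $D_n$ is log-concave. The tangent to $\ln D_n$ at $k$ gives

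$$D_n(m)\le\Delta_n e^{-A_n(m-k)/\Delta_n}=\Delta_N\,\delta\,e^{-\theta\lambda(r-1)/\delta}.$$

We must show that $\delta\ln\delta\le\theta\lambda(r-1)$. Lemma 10(i) gives $\delta\ge\min\{r,1\}\ge\frac7{16}>1/e$, and $s\ln s$ is increasing for $s\ge1/e$. By (8), it therefore suffices to prove $r^\theta\ln r\le\lambda(r-1)$. With $r=e^{2u}$, this reads

$$u\,e^{(2\theta-1)u}\le\lambda\sinh u.$$

For $u\ge0$, it follows from $\lambda\ge e^{u/3}$ and $2\theta-1\le\frac18$. For $u=-v<0$, we have $v\le\frac12\ln\frac{16}7<1$, and so

$$\lambda\sinh v\le v\,e^{-v/3+v^2/6}\le v\,e^{-v/8}\le v\,e^{-(2\theta-1)v}.$$

*Case 2: $k\le n\le16k/9$.* Here $p\ge\theta$ and $r<1$. Put $u=(k-m)/\Delta_N$. Lemma 10(iii) gives $NA_N\ge k$. By (8) and Bernoulli's inequality,

$$1-u\ge1-\frac\theta p(1-r)\ge r^{\theta/p}.\tag9$$

If $n=k$, then $D_n(m)=u\Delta_N\le\Delta_N$. For $n>k$, let $C(s)=\mathbb E(s-Z_n)_+=D_n(s)-(k-s)$. We claim that $D_n^{1-p}C^p$ is nondecreasing on $(0,k]$. Taking the logarithmic derivative, the claim becomes

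$$p\,e_+(s)\ge(1-p)\,e_-(s),$$

where $e_+(s)=\mathbb E[Z_n-s\mid Z_n>s]$ and $e_-(s)=\mathbb E[s-Z_n\mid Z_n<s]$.

- If $n-k\ge1$, then $D_n$ and $C$ are log-concave, so $e_+$ is nonincreasing and $e_-$ is nondecreasing. It suffices to check $s=k$. There the inequality is $A_n\le p$, which is Lemma 10(iii).
- If $n-k<1$, the density of $Z_n$ is nondecreasing on $(0,n)$. Hence $e_+(s)\ge(n-k)/2$ and $e_-(s)\le k/2$. The inequality follows from $p(n-k)=(1-p)k$.

Thus $D_n(m)^{1-p}C(m)^p\le\Delta_n$. If $D_n(m)>\Delta_N$, the left side would exceed $\Delta_N(1-u)^p$. By (8) and (9), this is at least $\Delta_Nr^\theta\ge\Delta_n$, a contradiction. ∎

Two further comparisons handle larger thresholds and unequal coefficients.

**Lemma 12.** *For $t\ge1$ and $n\ge k$, $D_{tk,tn}(tm)\le tD_{k,n}(m)$. The inequality is strict if $t>1$, $n>k$, and $0<m<n$.*

*Proof.* We may assume $t>1$ and $n>k$. Let $\pi_t$ be the density of $\mathrm{Beta}(tk,t(n-k))$. The function $\ln(\pi_t/\pi_1)$ is strictly concave and tends to $-\infty$ at both ends of $(0,1)$. So $\pi_t>\pi_1$ exactly on an interval $(v_1,v_2)$.

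Let $\psi(v)=(v-m/n)_+$, and let $\ell$ be the affine function that agrees with $\psi$ at $v_1$ and $v_2$. Then $(\psi-\ell)(\pi_t-\pi_1)\le0$ everywhere. The two densities have equal means, so $\int\psi\pi_t\le\int\psi\pi_1$. The inequality is strict unless $\psi$ is affine on $(0,1)$. Multiplying by $tn$ proves the lemma. ∎

**Lemma 13.** *Let the $z_l$ be independent Bernoulli variables, and let $a_l\in(0,1]$. Put $n=\lceil\sum_la_l\rceil$ and $M=\mathbb E[a\cdot z]$. Every concave $\psi$ satisfies*

$$\mathbb E\psi(a\cdot z)\ge\mathbb E\psi\big(\mathrm{Bin}(n,M/n)\big).$$

*Proof.* The left side is concave in $a$. Minimize it over the unit cube with $\sum_la_l$ and $M$ fixed. Some minimizer is a vertex, which has at most two fractional coordinates.

Replacing an independent $[0,1]$-valued summand by a Bernoulli variable with the same mean cannot increase the expectation of $\psi$. If there are two fractional coefficients with sum at most $1$, replace their combined contribution. Otherwise, replace each fractional term separately. The result is a sum of exactly $n$ independent Bernoulli variables with total mean $M$.

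Hoeffding (1956, Theorem 3) shows that, among such sums, the binomial maximizes the expectation of every convex function. Applying this to $-\psi$ proves the lemma. ∎

**Proof of Theorem 6.** The equality $\mathrm{LCR}=\mathrm{HL}$ in part (a) follows from Theorem 2. For the rounding guarantees, rescale a potential to $\min\{K,a\cdot z\}$ with all $a_l\le1$.

- In part (a), $K\ge k$ is its threshold, all $a_l=1$, and $N=qk$.
- In part (b), $K=k$ and $N=qk+1$.

Let $\beta=\beta(N,k)$ and $\rho=\rho(N,k)$. By Lemma 11, $s=1-q\beta\ge0$, so the rounding is well defined. By monotonicity, we may assume that each literal is true with probability exactly $sy_l+\beta$. With $T=\sum_la_l$ and $Y=a\cdot y\le T$, the mean of $a\cdot z$ is $sY+\beta T$.

If $T\le K$, the expected potential equals this mean, which is at least $(s+\beta)Y$. Lemma 11 at $n=k$ gives $\beta(N-k)\le\Delta_N$. Hence $s+\beta=1-(q-1)\beta\ge1-\Delta_N/k=\rho$.

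If $T>K$, let $n=\lceil T\rceil$ and $t=K/k$. By Lemma 13 and (6), the expected potential is at least

$$G(Y)=K-D_{K,n}(sY+\beta T).$$

This function is concave, nondecreasing, and nonnegative for $Y\ge0$. In both parts,

$$sK+\beta T\ge t\big(k+\beta(n/t-N)\big).$$

This is an equality in part (a), and it follows from $T\ge n-1$ in part (b). Lemmas 12 and 11 now give $G(K)\ge K-t\Delta_N=\rho K$. Therefore $G(Y)\ge\rho\min\{K,Y\}$. Summing over the potentials proves both guarantees.

For tightness, take $N=qk$ variables with states $\{1,\dots,q\}$. For each $c\in\{1,\dots,q\}^N$, include the potential

$$\min\Big\{1,\ \frac1k\sum_{i=1}^N\mathbf 1[x_i=c_i]\Big\}$$

with weight $q^{-N}$. Uniform marginals give $\mathrm{LCR}=\mathrm{HL}=1$. By (6), every assignment has score $\mathbb E\min\{1,\mathrm{Bin}(N,1/q)/k\}=\rho(qk,k)$. ∎

## References

N. Andelman and Y. Mansour. Auctions with budget constraints. In *SWAT*, 2004.

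S. H. Bach, M. Broecheler, B. Huang, and L. Getoor. Hinge-loss Markov random fields and probabilistic soft logic. *Journal of Machine Learning Research*, 18:1–67, 2017. arXiv:1505.04406.

M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26:445–469, 2005.

S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640, 2019.

S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM Journal on Computing*, 39:2189–2211, 2010.

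S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. arXiv:1309.0563, 2013.

B. Deng. A 5/6-approximation algorithm for general weighted MAX-SAT. arXiv:2612.14603, 2026.

D. Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.

M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 7:656–666, 1994.

W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27:713–721, 1956.

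A. Srinivasan. Budgeted allocations in the full-information setting. In *APPROX*, 2008.
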